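# Undecidability and Non-Dichotomy Results for Query Answering under Matching Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching dependencies (MDs) prescribe which values of a database must be merged when other values are similar. When merged values can be chosen freely, the resolved answers to a query are those that hold in every result of the chase with the fewest changes. Earlier work classified restricted sets of MDs as tractable or NP-hard and left the general problem open. We show that it is undecidable. This holds for an atomic query and a fixed linear pair of MDs on one predicate, using equality and a single edit distance test, for every threshold $k\geq 1$ and every alphabet. With equality alone, the problem is always in PSPACE in data, and the same pair makes it PSPACE-complete. We also show that every NP problem is polynomial-time Turing equivalent to resolved answering of an atomic query under a strongly acyclic set of MDs with equality. Hence, unless P = NP, these sets admit no PTIME/NP-hard dichotomy, and their tractability is undecidable.

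## 1 Introduction

Entity resolution is the task of finding records that describe the same object and reconciling them. Matching dependencies [1] are a declarative way to do so. An MD examines two tuples and, if they are similar on some attributes, requires that they be made equal on others.

**Example 1.** For a predicate $S(\mathit{Name},\mathit{TaxId},\mathit{Account})$ of suppliers, consider

$$S[\mathit{Name}]\approx S[\mathit{Name}]\to S[\mathit{TaxId}]\doteq S[\mathit{TaxId}],$$
$$S[\mathit{TaxId}]=S[\mathit{TaxId}]\to S[\mathit{Account}]\doteq S[\mathit{Account}],$$

where $\approx$ means edit distance at most 1. The tuples for "Nordik Ltd" and "Nordic Ltd" must receive a common tax number. The choice of that number determines which accounts have to be merged next. □

We use the semantics of Gardezi, Bertossi and Kiringa [2], in which MDs are enforced repeatedly, any common value may be chosen, and the total number of changes is minimized. Bertossi and Gardezi [5] began a syntactic classification of sets of MDs by the complexity of query answering, and obtained a dichotomy for certain pairs.

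We determine how hard the problem can be, and show that the classification cannot be completed unless P = NP. The results are stated in Section 4 and proved in the appendices.

## 2 Preliminaries

All attributes range over $U=\Sigma^*$, for a finite non-empty alphabet $\Sigma$. Tuples have identifiers, which never change and are left implicit. A *position* is a pair $(t,A)$ of a tuple and an attribute. An MD has the form

$$\bigwedge_i R[A_i]\approx_i S[B_i]\ \to\ \bigwedge_j R[C_j]\doteq S[E_j],$$

where each $\approx_i$ is reflexive and symmetric, and $R,S$ may coincide. In each atom, the left side refers to a tuple $t$ and the right side to a tuple $t'$, possibly the same one. The sets of attributes on the two sides of the arrow of an MD $m$ are $\mathit{LHS}(m)$ and $\mathit{RHS}(m)$. An attribute is *changeable* if it occurs in some $\mathit{RHS}(m)$.

Fix a finite set $M$ of MDs. The *link graph* of an instance has the positions as vertices. Whenever $t,t'$ satisfy the left-hand side of an MD, it has an undirected edge between $(t,C_j)$ and $(t',E_j)$, for each $j$. A connected component is *constant* if all its positions hold the same value.

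In a *chase step* $D\mapsto D'$, each non-constant component of the link graph of $D$ receives one arbitrary value, and all other positions keep their values. This restates [3, Definitions 2 and 3]: the modifiable positions are exactly those in non-constant components.

An instance is *stable* if all its components are constant. A *resolved instance* of $D$ is a stable instance reachable from $D$ in finitely many steps. Its *cost* is the number of positions in which it differs from $D$. A *minimally resolved instance* (MRI) is one of minimum cost. For a fixed conjunctive query $\mathcal Q$, the resolved answer problem is

$$\mathit{RA}(\mathcal Q,M)=\{(D,\bar c)\mid D'\models\mathcal Q[\bar c]\text{ for every MRI }D'\text{ of }D\}.$$

All complexity statements concern data complexity. The definition parallels that of consistent query answers [7]. The difference that matters here is that an MRI must be reachable by a chase, whose intermediate instances do not contribute to the cost.

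The *MD graph* has an edge from $m$ to $m'$ if $\mathit{RHS}(m)\cap\mathit{LHS}(m')\neq\emptyset$. We use the following classes from [5, 6].

- $M$ is a *linear pair* if its MD graph has two vertices $m_1,m_2$ and only the edge from $m_1$ to $m_2$.
- $M$ is *pair-preserving* if each attribute is compared or matched with only one attribute throughout $M$.
- Group the attributes by the equivalence relation that the $\doteq$ atoms generate. Draw an edge from $m$ to $m'$ if some group meets both $\mathit{RHS}(m)$ and $\mathit{LHS}(m')$. Then $M$ is *strongly acyclic* if this graph is acyclic.

Our constructions use a single predicate $R$ and the atomic query $\mathcal Q_R(\bar x)\!:R(\bar x)$. This is a *changeable attribute query* in the sense of [5]. There, $M$ is called *easy* if $\mathit{RA}(\mathcal Q,M)$ is in PTIME for all such queries, and *hard* if it is NP-hard for all of them.

## 3 Known Tractable and Intractable Cases

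Query rewritings for restricted conjunctive queries were given in [3, 4], for non-interacting sets of MDs and for certain cyclic sets. These results suggested that cycles tend to make the problem easier [6].

For acyclic sets, Bertossi and Gardezi [5, 6] gave syntactic conditions for NP-hardness. Their dichotomy states that a linear pair with transitive similarities and $\mathit{RHS}(m_1)\cap\mathit{RHS}(m_2)=\emptyset$ is easy or hard.

The known upper bounds rely on restrictions on $M$. For strongly acyclic sets the chase has bounded length, and a $\Pi_2^p$ bound is reported in [2, 6]. Examples 4 and 5 of [6] show that a chase can oscillate forever, and that acyclicity does not imply strong acyclicity. That paper lists membership in NP and tighter upper bounds as open problems. We know of no earlier lower bound beyond the polynomial hierarchy, and of no earlier answer to the question of decidability.

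## 4 The Complexity of Computing Resolved Query Answers

Two questions remain from Section 3. (a) How hard is resolved query answering when the chase is not bounded? (b) When it is bounded, is every set of MDs either tractable or NP-hard, and can we tell which?

**Definition 1.** For a similarity relation $\approx$, the set $M_\approx$ consists of the following MDs on $R(K,K',G,A_1,A_2,A_3,A_4)$:

$$m_1:\ R[K]=R[K']\ \to\ R[A_2]\doteq R[A_1]\wedge R[A_3]\doteq R[A_2]\wedge R[A_4]\doteq R[A_3],$$

$$m_2:\ R[G]=R[G]\wedge R[A_1]=R[A_1]\wedge R[A_2]=R[A_2]\wedge R[A_3]\approx R[A_3]\ \to\ R[A_4]\doteq R[A_4].$$ □

This is a linear pair. Its right-hand sides share only $A_4$, but this suffices for a change made by $m_2$ to travel, through $m_1$, to the attributes that $m_2$ reads. In particular, the pair is not strongly acyclic.

Appendix A also defines a fixed cyclic set $M^p_\approx$ in which every atom relates an attribute to itself. That set is pair-preserving, and when $\approx$ is equality its MDs have the form of functional dependencies.

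**Theorem 1 (equality).** If all similarity relations in $M$ are equality, then $\mathit{RA}(\mathcal Q,M)$ is in PSPACE for every conjunctive query $\mathcal Q$. The problems $\mathit{RA}(\mathcal Q_R,M_=)$ and $\mathit{RA}(\mathcal Q_R,M^p_=)$ are PSPACE-complete. □

Thus the problem is not in NP unless NP = PSPACE. The proof shows that the chase can execute a program stored in the instance. The main obstacle is that update values are arbitrary. We arrange that any choice that corrupts the program leaves a permanent trace, which forces a high cost.

With equality, only the pattern of equal values in an instance matters, so the program has polynomial memory. Edit distance removes this limit.

Let $\mathcal H$ be the class of sets that are truth-table reducible to the halting problem. These are the sets decided by an always terminating algorithm with one round of non-adaptive halting queries.

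**Theorem 2 (edit distance).** Let $k\ge1$, and let $u\approx v$ mean that the Levenshtein distance between $u,v\in\Sigma^*$ is at most $k$. For $M\in\{M_\approx,M^p_\approx\}$, the problem $\mathit{RA}(\mathcal Q_R,M)$ is complete for $\mathcal H$ under computable many-one reductions. In particular, neither it nor its complement is recursively enumerable. Moreover, no algorithm computes an MRI for every instance. □

The theorem concerns the domain $\Sigma^*$, with no bound on the length of update values. MDs cannot concatenate strings or inspect their letters. We show that a fixed finite pattern of similarities and dissimilarities can nevertheless force a guessed string to be $a^n$, given a few shorter powers of $a$. This provides counters. Register machines over words are also known to be undecidable with prefix, suffix and infix tests [12], but those tests are not available here.

We turn to question (b).

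**Theorem 3 (strongly acyclic sets).** For every $L\in\mathrm{NP}$ there is a strongly acyclic set $M_L$ of MDs, on one predicate and with equality as the only similarity, such that:

(a) $L$ reduces to $\mathit{RA}(\mathcal Q_R,M_L)$ by a polynomial-time many-one reduction.

(b) $\mathit{RA}(\mathcal Q_R,M_L)$ is decidable in polynomial time with at most one query to $L$.

The set $M_L$ is computable from a nondeterministic machine for $L$ and its polynomial time bound. □

Part (b) is the harder part. It must hold on all instances, including those that encode nothing, where minimizing changes could itself be NP-hard.

**Corollary 1 (no dichotomy).** Assume $\mathrm P\neq\mathrm{NP}$, and consider strongly acyclic sets $M$ on one predicate with equality only.

(a) For some such $M$, the problem $\mathit{RA}(\mathcal Q_R,M)$ is neither in PTIME nor NP-hard, even under Turing reductions. So $M$ is neither easy nor hard.

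(b) Given such an $M$, it is undecidable whether $\mathit{RA}(\mathcal Q_R,M)$ is in PTIME, and it is undecidable whether it is NP-hard. □

Refuting a dichotomy by representing all of NP and applying Ladner's theorem [8] is a method of Feder and Vardi [9]. Lutz and Wolter [10] proved results analogous to both parts of the corollary for description logic ontologies.

The sets $M_L$ are neither linear pairs nor pair-preserving, so the corollary is consistent with the classifications in [5, 6]. It shows that some restriction of that kind is necessary.

## Appendix A. Executing Programs with the Chase

In this appendix, $\approx$ is any similarity relation.

### A.1 Programs and networks

A *program* has finitely many variables with given initial values in $U$, finitely many *fuses*, and a finite list of labelled instructions of the following forms:

- **guess** $x$, **goto** $\ell'$ (this assigns an arbitrary value to $x$);
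- **if** $\varphi$ **goto** $\ell'$ **else** $\ell''$, where $\varphi$ is $x=y$ or $x\approx y$;
- **blow** $f$, **goto** $\ell'$;
- **halt**.

The *outcome* of a halting run is the set of fuses it blows. A program can *require* a test, or its negation, by looping forever in the other branch. It can therefore assign $x:=y$, by guessing $x$ and requiring $x=y$. A guess followed by a test gives nondeterministic branching.

A *network* has finitely many registers with initial values, and finitely many *gates*. A gate consists of tests $r=r'$ or $r\approx r'$ on registers, and a pair of registers that it *links* whenever all its tests hold. In a step, each non-constant component of the current links receives one arbitrary value, and the other registers keep their values. A state is *stable* if all components are constant.

We translate a program into a network whose registers have five *sorts*. Bits are stored in the familiar dual-rail fashion. A *latch* consists of three registers $c,p_0,p_1$. It is *off* if $c=p_0$, *on* if $c=p_1$, and *broken* if $p_0=p_1$. A gate *sets* it by linking $c,p_1$, and *resets* it by linking $c,p_0$.

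Each instruction $\ell$ gives a *control point* $\ell$ and, unless it is **halt**, a second control point $\ell^+$. The registers are the following.

- Each control point has two *twin* latches, of sorts 1 and 2.
- There is one more latch, the *flag*, of sort 3.
- Each variable $x$ has registers $x,x',x''$ of sort 4. Initially $x$ holds the value of the variable, and $x'\ne x$.
- Each fuse $f$ has registers $f,f'$ of sort 5, initially different. We call $f$ *blown* when they are equal.

Initially no latch is broken, the twins of the first instruction are on, and all other latches are off.

A gate *at* a control point $q$ includes the test that a twin of $q$ is on. It tests the twin of sort 2 if it links registers of sort 1, and the twin of sort 1 otherwise. "Go to $q'$" stands for two gates that set the twins of $q'$.

At each control point other than a **halt**, two gates reset its own twins. The instructions contribute these gates:

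| Instruction $\ell$ | At $\ell$ | At $\ell^+$ |
|---|---|---|
| guess $x$, goto $\ell'$ | link $x,x'$; go to $\ell^+$ | link $x,x''$; go to $\ell'$ |
| blow $f$, goto $\ell'$ | link $f,f'$; go to $\ell^+$ | go to $\ell'$ |
| if $\varphi$ goto $\ell'$ else $\ell''$ | set the flag if $\varphi$; go to $\ell^+$ | go to $\ell'$ if the flag is on; go to $\ell''$ if it is off; reset the flag |

Finally, for each latch and each fuse $f$, a gate links $f,f'$ if the latch is broken.

Each gate has at most two tests, and at most one of them uses $\approx$. Each test or link involves registers of a single sort, and within a gate these sorts are distinct. No gate tests a fuse.

**Lemma 1.** (a) Every outcome is the set of blown fuses of a reachable stable state. (b) In every reachable stable state, the blown fuses form an outcome, or all fuses are blown.

*Proof.* Every link stays inside one latch, one triple $x,x',x''$, or one pair $f,f'$. A fuse is therefore blown exactly when its registers have been linked at an earlier time. In a latch, $c$ always equals $p_0$ or $p_1$. A broken latch thus has three equal values, and stays broken forever.

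Consider a run of the network in which no latch breaks. Each latch is then either on or off, and not both. By induction, exactly one control point has its twins on, and all other twins are off. Indeed, the gates at that point reset its twins and set those of exactly one different point. The flag is off at the start of each instruction. At the second point of a conditional, it holds the truth value of $\varphi$. A register $x$ changes only during a guess of $x$. So every two steps execute one instruction.

For (b), take a reachable stable state. If some latch is broken, stability forces all fuses to be blown. Otherwise no latch was ever broken, and the network has followed a run of the program. The current point is a **halt**, because at any other point the reset gates link different values.

For (a), follow a halting run. When a latch switches, choose the current value of the register $p_i$ that is being linked to $c$. Then no latch breaks. Maintain $x\neq x'$ between instructions. To guess a value $u$, first give $x,x'$ a value different from both $u$ and the value of $x''$. Then give $x,x''$ the value $u$. Both steps act on non-constant components, and afterwards $x\neq x'$ again. At a **halt** there are no links, so the state is stable. □

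### A.2 Networks as instances

Add one *idle* register of each sort, which is never linked. We build an instance in which every changeable position is *labelled* by a register and holds its initial value. A tuple is given by its labels, and unspecified labels are idle. The two tuples of a gate use the same idle labels.

*The instance for $M_\approx$.* A tuple whose positions $A_1,\dots,A_4$ have labels $r_1r_2r_3r_4$ gets
$$K=\langle r_2r_3r_4\rangle,\qquad K'=\langle r_1r_2r_3\rangle,$$
where $\langle\cdot\rangle$ is an injective coding into $U$. Include one tuple for every word of four registers, as in a de Bruijn graph.

For each gate, include two more tuples. They carry the two sides of its equality tests in $A_1$ and $A_2$, the two sides of its similarity test in $A_3$, and the linked registers in $A_4$. These two tuples share their $G$-value. All other $G$-values are distinct.

The MD $m_1$ only links positions with the same label. It also connects all of them. Take a position labelled $r$. If it is in column $A_{i+1}$, it is linked to a position in column $A_i$, so we can move to column $A_1$ of a tuple labelled $rabc$. From there, links lead to column $A_2$ of $rrab$, column $A_3$ of $rrra$, and column $A_4$ of $rrrr$.

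Apart from loops, $m_2$ links exactly the $A_4$-positions of those gates whose tests hold.

*The set $M^p_\approx$ and its instance.* The *shape* of a gate lists the sort and relation of each test, and the sort of its link. There are finitely many shapes, independently of the program. The predicate has attributes $K_j,A_j$ for each sort $j$, and $G_\sigma$ for each shape $\sigma$. The set $M^p_\approx$ consists of the MDs

$$R[K_j]=R[K_j]\to R[A_j]\doteq R[A_j],$$

$$R[G_\sigma]=R[G_\sigma]\wedge\bigwedge_{(i,\sim)}R[A_i]\sim R[A_i]\ \to\ R[A_{j(\sigma)}]\doteq R[A_{j(\sigma)}],$$

where $(i,\sim)$ ranges over the tests of $\sigma$, and $j(\sigma)$ is the sort of its link.

Column $A_j$ is labelled by registers of sort $j$, and $K_j$ holds the name of the label. Include a tuple for each register. For each gate of shape $\sigma$, include two tuples that carry the two sides of its tests and its link, and that share their $G_\sigma$-value. All other values in the $G$-columns are distinct.

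In both instances, the positions with a given label are always connected, so they always hold a common value. The components of changeable positions correspond to the components of the network. Hence chase steps correspond exactly to network steps, and stable instances to stable states.

**Lemma 2.** Let $M\in\{M_\approx,M^p_\approx\}$. From a program and a fuse $f_0$, one can compute in polynomial time an instance $D$ and a tuple $\bar c$ with the following property. Suppose the program has a unique outcome $F^*$ of minimum cardinality. If $f_0\notin F^*$, then every MRI of $D$ contains $R(\bar c)$. If $f_0\in F^*$, then none does.

*Proof.* Let $B$ exceed the number of positions in the instance above. For each fuse $f$, add $B$ tuples with exactly one position labelled $f$, and $2B$ tuples with exactly one position labelled $f'$. Their other labels are idle and their $G$-values are new. This preserves the correspondence with the network. Let $\bar c$ be one of the added tuples for the register $f_0$. It is identified by its unchangeable values.

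The register $f$ labels at least $B$ positions, and fewer than $f'$ does. A resolved instance with $j$ blown fuses thus costs at least $jB$. Since fuses are never tested, the common value of a blown pair can be chosen without affecting the rest of the chase. The unique cheapest choice is the initial value of $f'$. With these choices, the total cost is less than $(j+1)B$.

By Lemma 1(a), an MRI therefore has at most $|F^*|$ blown fuses. By Lemma 1(b), they are exactly the fuses in $F^*$. So in every MRI, the register $f_0$ has changed its value if and only if $f_0\in F^*$. □

## Appendix B. Proof of Theorem 1

*Lower bound.* Take a deterministic, always halting, polynomial-space machine and an input. Write a program with one variable for each tape cell, and one variable, never reassigned, for each tape symbol. For each state and head position, a group of instructions tests the scanned cell, assigns its new symbol, and jumps to the next group. The program blows its only fuse $f_0$ if the machine rejects, and halts when the machine does. It has polynomial size and a single outcome, so Lemma 2 gives the reduction.

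*Upper bound.* Let $D$ have $n$ positions. Let $U_0$ be the set of values in $D$, $\bar c$ and $\mathcal Q$, and let $U_1$ consist of $U_0$ and $2n$ further values.

Given a chase $D=D_0\mapsto D_1\mapsto\cdots$, choose permutations $\pi_i$ of $U$ that fix $U_0$ pointwise, such that $\pi_i(D_i)$ has all its values in $U_1$ and $\pi_{i+1}$ agrees with $\pi_i$ on the values of $D_i$. This is possible because $D_i$ and $D_{i+1}$ together contain at most $2n$ values. Chase steps are invariant under permutations, so
$$\pi_i(D_i)=\pi_{i+1}(D_i)\mapsto\pi_{i+1}(D_{i+1}).$$
The permutations also preserve stability, cost and the truth of $\mathcal Q[\bar c]$.

It therefore suffices to consider instances over $U_1$. They have polynomial size, and reachability among them is in PSPACE by Savitch's theorem [13]. Enumerate the reachable stable instances once to find the minimum cost, and again to evaluate the query on those of that cost. □

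## Appendix C. Proof of Theorem 2

Fix a letter $a\in\Sigma$. A *mark* of a string is an occurrence of a letter other than $a$. Let $\beta(w)$ be the number of marks of $w$. Put $N=12k^2|\Sigma|$ and $n_0=N+3k+1$.

**Lemma 3.** There is an existentially quantified conjunction $\psi(u_1,\dots,u_{3k+1},w)$ of atoms and negated atoms over $=$ and $\approx$ such that, for all $n\geq n_0$ and all $w$,

$$\psi(a^{n-1},a^{n-2},\dots,a^{n-3k-1},w)\iff w=a^n.$$

*Proof.* An alignment of $w$ with $a^m$ has at least $\max(|w|,m)$ columns. At most $\min(m,|w|-\beta(w))$ of them are matches, and the difference of these two numbers is attained as a cost. Hence

$$w\approx a^m\iff \beta(w)\le k\ \text{ and }\ |w|-k\le m\le |w|-\beta(w)+k.$$

For $\ell>k$, this gives two tests.

1. The conjunction $w\approx a^{\ell-k}\wedge w\not\approx a^{\ell-k-1}$ holds exactly when $|w|=\ell$ and $\beta(w)\le k$. Call it $\mathrm{Len}_\ell(w)$.
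2. Given $\mathrm{Len}_\ell(w)$ and $1\le j\le k$, the conjunction $w\approx a^{\ell+k-j}\wedge w\not\approx a^{\ell+k-j+1}$ holds exactly when $\beta(w)=j$.

Let $h=n-2k$. With the parameters $u_i=a^{n-i}$, we can express $\mathrm{Len}_h$, $\mathrm{Len}_{h+k}$ and $\mathrm{Len}_n$, and also test 2 for $\ell=h$. The formulas do not depend on $n$. If $|\Sigma|=1$, then $\mathrm{Len}_n(w)$ already proves the lemma. So assume there is a letter $b\ne a$.

We need one more fact.

> $(\dagger)$ If $u\approx v$ and $\beta(u)+\beta(v)>k$, then some mark of $u$ and some mark of $v$ have indices that differ by at most $k$.

Take an alignment of cost at most $k$. If no column contained two marks, the marks would lie in more than $k$ different columns, each of cost 1. So two marks share a column. Their indices differ by at most the number of insertions and deletions, which proves $(\dagger)$.

The formula $\psi$ states $\mathrm{Len}_n(w)$, and that there exist:

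- pairwise distinct strings $y_1,\dots,y_N$ of length $h$, each with exactly one mark;
- for each $k$-element set $S\subseteq\{1,\dots,N\}$, a string $z_S$ of length $h$ with exactly $k$ marks, such that $z_S\approx y_i$ for all $i\in S$;
- for each such $S$, strings $z'_S,z''_S$ with $\mathrm{Len}_{h+k}(z'_S)$, $\mathrm{Len}_n(z''_S)$, and $z_S\approx z'_S\approx z''_S\approx w$.

If $w=a^n$, let $y_i$ have its mark $b$ at index $i$, and let $z_S$ have marks $b$ at the indices in $S$. Take $z'_S=z_Sa^k$ and $z''_S=z_Sa^{2k}$. All the conditions hold.

Conversely, suppose that $\psi$ holds and $w\ne a^n$. Then $1\le\beta(w)\le k$. The marks of the $y_i$ occupy at least $N/|\Sigma|=12k^2$ different indices. Greedily choose $k$ of these indices, pairwise more than $2k$ apart, and each more than $4k$ from every mark of $w$. This is possible because at any stage at most
$$k(8k+1)+(k-1)(4k+1)<12k^2$$
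indices are excluded. Let $S$ select one $y_i$ for each chosen index.

By $(\dagger)$, each chosen index is within $k$ of a mark of $z_S$. These $k$ marks are distinct, so they are all the marks of $z_S$.

The lengths force $z'_S$ to arise from $z_S$, and $z''_S$ from $z'_S$, by $k$ insertions. Both strings have at most $k$ marks, so only $a$'s are inserted. Thus $z''_S$ has exactly $k$ marks, each within $3k$ of a chosen index. Each is then more than $k$ from every mark of $w$. This contradicts $(\dagger)$ for $z''_S\approx w$. □

*Lower bound.* We use unlimited register machines [11]. Their instructions set a counter to zero, increment it, copy it, or jump if two counters are equal. Their halting problem from zero counters is many-one equivalent to the usual one.

Represent the counter value $m$ by $3k+1$ variables holding $a^{n-1},\dots,a^{n-3k-1}$, where $n=n_0+m$. Zeroing, copying and comparing are immediate. To increment, guess $w$ and the quantified variables of $\psi$, require each conjunct, and shift $w$ into the list. By Lemma 3, this can always succeed, and it succeeds only with the correct result. So a program can simulate any such machine, and the simulation can terminate if and only if the machine halts.

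Let $X\in\mathcal H$. From an input $z$ we can compute machines $e_1,\dots,e_r$ and a Boolean function $\theta$ on subsets of $\{1,\dots,r\}$ such that $z\in X$ iff $\theta(I^*)=1$, where $I^*=\{j\mid e_j\text{ halts}\}$.

Write a program with a fuse $f_0$ and two more fuses for each $j$. For each $j$ in turn, it chooses either to simulate $e_j$ until it halts, or to blow the two fuses of $j$. It records the set $I$ of simulated machines in its control. Finally it blows $f_0$ if $\theta(I)=0$, and halts.

The outcomes correspond to the sets $I\subseteq I^*$, and have size $2(r-|I|)+1-\theta(I)$. The unique minimum is at $I=I^*$. By Lemma 2, $z\in X$ iff $(D,\bar c)\in\mathit{RA}(\mathcal Q_R,M)$. The same lemma shows that any single MRI reveals the answer, so MRIs cannot be computed.

*Upper bound.* Since $\approx$ is decidable, the resolved instances of $D$ can be enumerated. For each $j$ up to the number of positions, ask two halting queries: is there a resolved instance of cost $j$, and is there one of cost $j$ that falsifies $\mathcal Q_R[\bar c]$? The answers determine whether $\bar c$ is a resolved answer. □

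## Appendix D. Proofs of Theorem 3 and Corollary 1

The MDs below eventually make each changeable column constant within each block of tuples. This makes minimization easy. The only difficult question left is whether one particular MD, the *alarm*, can be avoided on the way.

### D.1 The verifier

Let $L\subseteq\{0,1\}^*$ be in NP. Choose a polynomial $p$ and a deterministic one-tape machine with the following properties.

- It starts in the configuration $\#\,\mathsf h\,x\,y\,\#$, where $\mathsf h$ is a blank cell carrying the head and the initial state, $x\in\{0,1\}^*$, and $y\in\{0',1'\}^*$. It stays between the two symbols $\#$.
- It rejects if $|y|\neq p(|x|)$, and $x\in L$ iff it accepts for some $y$.
- It halts on the first cell after exactly $s(|xy|)\geq1$ steps, where $s$ is polynomially bounded. On acceptance this cell holds a symbol $\mathsf{acc}$ that occurs in no other situation.

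This normal form is standard and effective. Pad the witness so that verification fits on the tape, and simulate the verifier by a number of full sweeps that depends only on the tape length. The function $s$ can be computed by simulation.

Let $\Gamma$ be the alphabet of configurations. Let $\delta:\Gamma^3\to\Gamma$ be the usual local transition rule, made total, which preserves $\#$ and repeats halted configurations. With $w=|xy|+2$, define

$$g_0\cdots g_w=\#\,\mathsf h\,x\,y\,\#,\qquad g_{w+i}=\delta(g_{i-1},g_i,g_{i+1})\quad(i\ge1).\tag{1}$$

This lists the computation row by row. Hence, for given $x$, $m$ and $N$, some $y$ of length $m$ gives $g_N=\mathsf{acc}$ if and only if

$$m=p(|x|),\qquad N=jw+1\text{ for some }j\ge s(|x|+m),\qquad\text{and}\quad x\in L.\tag{2}$$

We use eight *types*, which are new symbols. An ordered pair of types is *consecutive* if it occurs as two adjacent letters in a word of

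$$\mathsf{start}\ \mathsf{head}\ \{\mathsf{zero},\mathsf{one}\}^*\ \mathsf{wit}^*\ \mathsf{close}\ \mathsf{step}^*\ \mathsf{end}.$$

A sequence that begins with $\mathsf{start}$, and whose adjacent pairs are all consecutive, is a prefix of such a word.

A *pattern* $(\tau,\gamma_0,\dots,\gamma_4)$ consists of a type and five symbols of $\Gamma$. It is *legal* if it satisfies the condition for its type:

| Type | Condition |
|---|---|
| $\mathsf{start}$, $\mathsf{close}$ | $\gamma_0=\#$ |
| $\mathsf{head}$, $\mathsf{zero}$, $\mathsf{one}$ | $\gamma_0=\mathsf h$, $0$, $1$, respectively |
| $\mathsf{wit}$ | $\gamma_0\in\{0',1'\}$ |
| $\mathsf{step}$ | $\gamma_0=\delta(\gamma_2,\gamma_3,\gamma_4)$ |
| $\mathsf{end}$ | $\gamma_0=\delta(\gamma_2,\gamma_3,\gamma_4)=\mathsf{acc}$ |

### D.2 The dependencies

The unchangeable attributes are $\mathit{Type}$, $I_0,\dots,I_4$, and a *reference attribute* $K_\alpha$ for each $\alpha$ that is a type, a symbol of $\Gamma$, or one extra symbol $o$. Intuitively, $I_0$ names a cell of the computation, $I_1$ names the preceding cell, and $I_2,I_3,I_4$ name the three cells that determine it.

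The changeable attributes form five groups, in this order:

$$\mathcal Z=\{Z,Z'\},\quad \mathcal C=\{C_0,\dots,C_4,Y\},\quad \mathcal T=\{T,T'\},\quad \mathcal P=\{P,V,W\},\quad \mathcal E=\{E,E'\}.$$

A *block* is a maximal set of tuples that agree on all reference attributes. Every MD requires $t,t'$ to be in the same block. Within a block, we write $\alpha$ for the value of $K_\alpha$. An MD can compare a value of either tuple with $\alpha$, by using the reference attribute of the other tuple. The values $\gamma\in\Gamma$ are called *colours*.

A tuple $t$ *shows* the pattern $(\tau,\bar\gamma)$ if $t[\mathit{Type}]=\tau$ and $t[C_i]=\gamma_i$ for all $i$. A tuple $t'$ *follows* $t$ if all of the following hold:

- the types of $t,t'$ are consecutive, and $t'[I_1]=t[I_0]$;
- if $t$ has type $\mathsf{close}$, then $t'[I_2]=o$;
- if $t$ has type $\mathsf{step}$, then $t'[I_2]=t[I_3]$.

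The set $M_L$ consists of the rules below. Each condition is a finite disjunction of conjunctions of equalities, so each rule abbreviates finitely many MDs.

**R1.** Always match $t[Z]\doteq t'[Z']$, and $t[A]\doteq t'[A]$ for $A\in\{Y,T,T',V,W,E,E'\}$.

**R2.** If $t[I_i]=t'[I_j]$, match $t[C_i]\doteq t'[C_j]$ (for $0\le i,j\le4$).

**R3.** If $t[Z]=t'[Z']$, match $t[C_i]\doteq t'[Y]$ for all $i$.

**R4.** Match $t[T]\doteq t'[T']$ if one of these *triggers* holds: $t[Z]=t'[Z']$; two different reference attributes have the same value; or one of $t[C_0],\dots,t[C_4],t[Y]$ is a colour.

**R5.** If $t[T]=t'[T']$, match $t[P]\doteq t'[W]$ and $t[V]\doteq t'[W]$.

**R6.** If $t$ shows a legal pattern of type $\mathsf{start}$ and $t[I_0]=o$, match $t[P]\doteq t'[W]$.

**R7.** If $t,t'$ show legal patterns and $t'$ follows $t$, match $t[P]\doteq t'[P]$.

**R8.** Suppose $t,t'$ show patterns $(\tau,\bar\gamma),(\tau',\bar\gamma')$. Match $t[V]\doteq t'[W]$ in each of these cases:

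- the patterns differ, and $t,t'$ agree on $I_0$ or on $I_1$;
- for some $j\in\{2,3\}$, we have $t[I_j]=t'[I_1]$ and $\gamma_{j+1}\ne\gamma'_0$.

**R9 (the alarm).** Match $t[E]\doteq t'[E']$ if $t[V]=o$, or if $t[T]=t'[T']$ and $t[W]=o$.

The inequalities in R8 concern the pattern symbols. They select which MDs are included and are not tests on data.

Every match stays within a group. Every MD reads only unchangeable attributes and groups earlier than those it matches. So $M_L$ is strongly acyclic.

Blocks evolve independently, and a stable block no longer changes. The MRIs of an instance are therefore the unions of MRIs of its blocks. From now on, $D$ is a single block, and "time $i$" refers to the instance after $i$ steps.

### D.3 Avoiding the alarm

By R1, R3, R4 and R5, a stable block has a single value on each of $\mathcal Z,\mathcal C,\mathcal T,\mathcal P$, and on each of the columns $E,E'$. Write $v,e,e'$ for its values on $\mathcal P,E,E'$. By R9, $v=o$ implies $e=e'$. Conversely, these conditions imply stability. Call an instance *flat* if it satisfies them and has the tuple identifiers and unchangeable values of $D$.

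Call $D$ *safe* if some chase reaches a stable instance without the condition of R9 ever holding. If that condition holds at some time, then the columns $E,E'$ are equal from the next step on.

A *target* is a flat instance with $v\neq o$ that agrees with $D$ in at least one position of each of $\mathcal Z,\mathcal C,\mathcal T,\mathcal P,E,E'$.

To *steer* towards a flat instance $F$ is to give every non-constant component the value that $F$ has there. This is well defined unless the alarm holds and $F$ has $e\neq e'$. Under steering, positions that agree with $F$ continue to do so, and each step from an unstable instance adds such a position. In particular, steering towards a target ends in that target, provided the alarm never holds.

**Lemma 4.** Safety is decidable in polynomial time with at most one query to $L$. If $D$ is safe, then every target is a resolved instance of $D$.

*Proof.* There are four cases.

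*Case 1: the alarm holds in $D$.* Then $D$ is unsafe.

In the remaining cases the alarm does not hold in $D$. So no $V$-position holds $o$, and targets exist. By R1, the column $W$ lies in one component.

*Case 2: the component of $W$ is not constant with value $o$.* Steer towards any target. Then $W\ne o$ from time 1 on, and $V\neq o$ at all times. The alarm never holds. So $D$ is safe and the target is reached.

*Case 3: that component is constant with value $o$, and a trigger holds in $D$.* In every chase, $T=T'$ and $W=o$ at time 1. So $D$ is unsafe.

*Case 4: that component is constant with value $o$, and no trigger holds in $D$.* The reference values are distinct, and no position of $\mathcal C$ holds a colour. The columns $Z,Z'$ share no value. Neither do $T,T'$, since the alarm does not hold. So only R1 and R2 apply in $D$.

A *cell* is a value $c$ that occurs in some column $I_i$. Its component consists of the positions $(t,C_i)$ with $t[I_i]=c$. The cell is *free* if this component is non-constant. A tuple is *live* if its $\mathit{Type}$ is a type and its five cells are free.

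The first step leaves $P$ and $W$ unchanged and gives arbitrary values to the components of the free cells. Only live tuples can show patterns at time 1.

Call an assignment of colours to the free cells *successful* if, under it, the links of R6–R8 connect $W$ to a $V$-position, or to a $P$-position whose value in $D$ is not $o$.

*If $D$ is safe, a successful colouring exists.* Take a chase that avoids the alarm. At time 1 we have $W=o$. Hence $T\neq T'$, and R5 does not apply. We also have $Z=Z'$, so R4 forces $T=T'$ at time 2. Thus $W$ must change in the second step, and its component at time 1 is non-constant. This requires a connection of the stated kind. Giving colours to any free cells that lack one only adds links.

*If a successful colouring exists, every target $F$ is reached without the alarm.* In the first step:

- apply the colouring;
- give each of the columns $Y,T,T',V$ one of its own values in $D$;
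- give $\mathcal Z,E,E'$ their values in $F$.

At time 1, $T\neq T'$ and $V\neq o$, so the alarm does not hold. Some cell has a colour, and $Y$ does not. By R3 and R4, each of $\mathcal C$ and $\mathcal T$ is now one non-constant component. The component of $W$ is also non-constant, because the colouring is successful.

From here on, steer towards $F$. At time 2 these three components agree with $F$. In particular $W\neq o$, and $V\ne o$ throughout. So the chase ends in $F$ without the alarm.

It remains to decide whether a successful colouring exists. Say that live tuples $t,t'$, possibly equal, *clash* if one of the following holds:

- they agree on $I_0$ or on $I_1$, but not on all of $\mathit{Type},I_0,\dots,I_4$;
- $t[I_j]=t'[I_1]$ and $t[I_{j+1}]\neq t'[I_0]$, for some $j\in\{2,3\}$.

Different free cells can receive different colours, while a single cell has only one. So some colouring makes R8 apply if and only if there is a clash. Such a colouring is successful.

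Suppose there is no clash. Group the live tuples into *nodes* by their $I_0$-value. The tuples of a node agree on all unchangeable attributes and show the same pattern. Each node has at most one follower and follows at most one node. A node of type $\mathsf{start}$ follows none.

If there is no node $t_0$ of type $\mathsf{start}$ with $I_0=o$, no colouring is successful. Otherwise let $t_0,t_1,\dots$ be the maximal sequence in which each node follows the previous one. Its nodes are distinct, and only their $P$-positions can be connected to $W$.

Let $N$ be least such that some tuple of $t_N$ has $P\neq o$. If there is no such $N$, no colouring is successful. Otherwise, a colouring is successful exactly when $t_0,\dots,t_N$ all show legal patterns.

The cells $c_i=t_i[I_0]$ are distinct and free. If $t_w$ has type $\mathsf{close}$, then

$$t_{w+i}[I_2,I_3,I_4]=(c_{i-1},c_i,c_{i+1})\qquad(1\le i\le N-w).$$

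This follows by induction on $i$. The value of $I_2$ is given by the definition of "follows". Since $t_i[I_1]=c_{i-1}$ and $t_{i+1}[I_1]=c_i$, the absence of clashes then gives the values of $I_3$ and $I_4$.

The successful colourings are thus those that colour $c_0,\dots,c_N$ by an initial segment of a sequence (1) that fits the types, with $g_N=\mathsf{acc}$ if $t_N$ has type $\mathsf{end}$.

If $t_N$ has any other type, such a colouring always exists. If it has type $\mathsf{end}$, the types determine $x$ and $m=|y|$, and such a colouring exists if and only if (2) holds. This takes one query to $L$. Everything else takes polynomial time. □

### D.4 The minimally resolved instances

**Lemma 5.** If $D$ is safe, its MRIs are the cheapest flat instances. If it is unsafe, they are the cheapest flat instances with $e=e'$. In both cases they contain only values of $D$.

*Proof.* Every resolved instance belongs to the stated class. So it suffices to show that each cheapest member $F$ of that class is reachable.

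Suppose $D$ is safe and $F$ has $v\neq o$. If $F$ agreed with $D$ nowhere on one of $\mathcal Z,\mathcal C,\mathcal T,\mathcal P,E,E'$, we could lower its cost by using a value that $D$ has there. For $\mathcal P$, use a value of $V$, which is not $o$. Hence $F$ is a target, and Lemma 4 applies.

Otherwise $F$ has $e=e'$. The same replacement argument shows that $F$ agrees with $D$ somewhere on each of the five groups. Steering towards $F$ is well defined, and ends in a flat instance that agrees with $F$ on the first four groups. The alarm holds at some point of this chase, either because $D$ is unsafe or because $v=o$. So $\mathcal E$ ends with a single value. That value is $e$, because one position of $\mathcal E$ has held $e$ throughout. □

*Proof of Theorem 3(b).* Given an instance and $\bar c$, find the block with the reference values of $\bar c$. If there is none, reject. Otherwise decide its safety by Lemma 4. By Lemma 5, each MRI of the block is determined by six values from the block. List these MRIs in polynomial time and check that all of them contain $R(\bar c)$. □

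*Proof of Theorem 3(a).* Given $x$, let
$$m=p(|x|),\qquad w=|x|+m+2,\qquad N=s(|x|+m)\,w+1,\qquad n=N+1.$$
Build one block $t_0,\dots,t_N$ with distinct reference values. Its types are $\mathsf{start}$, $\mathsf{head}$, the types for the bits of $x$, $m$ copies of $\mathsf{wit}$, $\mathsf{close}$, copies of $\mathsf{step}$, and finally $\mathsf{end}$.

Take distinct cells $c_0=o,c_1,\dots,c_N$, and put $c_{-1}=c_N$. Set $t_i[I_0,I_1]=(c_i,c_{i-1})$, and

$$t_i[I_2,I_3,I_4]=\begin{cases}(c_0,c_1,c_2)&\text{if } i\le w,\\ (c_{i-w-1},c_{i-w},c_{i-w+1})&\text{if } i>w.\end{cases}$$

Make the columns $Z,Y,T,V,E,E'$ constant, with six distinct new values. Fill $W$ and $P$ with $o$, except that $t_N[P]$ takes the value of $V$. Give all positions of $Z',T',C_0,\dots,C_4$ pairwise distinct new values.

This block falls under Case 4. Every cell occurs at least twice and is therefore free, and there is no clash. By (2), the block is safe if and only if $x\in L$.

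Let $F$ be the flat instance that keeps the columns $Z,Y,T,V,E,E'$ unchanged. It is the unique cheapest choice on $\mathcal Z$, $\mathcal C$ and $\mathcal T$. On $\mathcal P\cup\mathcal E$ it preserves $3n+1$ positions. A flat instance with $v=o$ preserves at most $(2n-1)+n$ of these, and every other choice with $v\neq o$ also preserves fewer than $F$ does. So $F$ is the unique cheapest flat instance.

Let $\bar c$ be the values of $t_0$ in $F$. If $x\in L$, then $F$ is the only MRI, and $\bar c$ is a resolved answer. If $x\notin L$, then every MRI has $e=e'$, and none contains $R(\bar c)$. □

*Proof of Corollary 1.* (a) By Ladner's theorem [8], if $\mathrm P\neq\mathrm{NP}$ there is an $L\in\mathrm{NP}\setminus\mathrm P$ to which SAT is not polynomial-time Turing reducible. Take $M=M_L$.

(b) For a Turing machine $e$, let $L_e$ be the set of satisfiable formulas $\varphi$ such that $e$ halts on the empty input within $|\varphi|$ steps. The set $M_{L_e}$ is computable from $e$. If $e$ does not halt, then $L_e$ is empty, and $\mathit{RA}(\mathcal Q_R,M_{L_e})$ is in PTIME. If $e$ halts, then $L_e$ differs from SAT on finitely many formulas, and the problem is NP-hard. When $\mathrm P\ne\mathrm{NP}$, deciding either property would decide the halting problem. □

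## References

1. W. Fan, X. Jia, J. Li and S. Ma. Reasoning about record matching rules. *PVLDB* 2(1), 2009.
2. J. Gardezi, L. Bertossi and I. Kiringa. Matching dependencies: semantics and query answering. *Frontiers of Computer Science* 6(3), 2012. Earlier version: arXiv:1008.4627.
3. J. Gardezi and L. Bertossi. Query answering under matching dependencies for data cleaning: complexity and algorithms. arXiv:1112.5908, 2011.
4. J. Gardezi and L. Bertossi. Tractable cases of clean query answering under entity resolution via matching dependencies. *Proc. SUM*, 2012.
5. L. Bertossi and J. Gardezi. On the complexity of query answering under matching dependencies for entity resolution. arXiv:1304.7854, 2013.
6. L. Bertossi and J. Gardezi. Tractable vs. intractable cases of matching dependencies for query answering under entity resolution. arXiv:1309.1884, 2013.
7. M. Arenas, L. Bertossi and J. Chomicki. Consistent query answers in inconsistent databases. *Proc. PODS*, 1999.
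8. R. E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1), 1975.
9. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing* 28(1), 1998.
10. C. Lutz and F. Wolter. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13(4), 2017. arXiv:1611.02453.
11. N. Cutland. *Computability: An Introduction to Recursive Function Theory.* Cambridge University Press, 1980.
12. J. Michaliszyn. Undecidability of reachability for constraint automata. arXiv:2610.15875, 2026.
13. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2), 1970.
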